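\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Convergence Rates for\\ Projection Pursuit Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Density ratio estimation} (DRE) by projection pursuit models the ratio of two densities as a product of ridge functions, fitted one at a time. Wang, Huang, Gong and Zhang (2025) derived convergence rates for this estimator. Their proof uses bracketing entropy, rates for two derivatives of the fitted function, and the limit of a random Hessian. We give a shorter proof that needs none of these. Because the loss is quadratic, one deviation bound controls both the pursuit function and its direction, and that bound follows from Bernstein's inequality and a union bound. The argument also sharpens the three rates: the errors of successive iterations add up instead of being multiplied by growing factors.
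\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) asks for the quotient of two probability densities, given a sample from each. The quotient supplies the weights used in covariate shift adaptation and causal inference, and it determines mutual information \citep{sugiyama2012}. Fully nonparametric estimators become inaccurate as the dimension grows. \citet{wang2025} therefore proposed a projection pursuit (PP) estimator, which multiplies the current fit by one function of a linear index at each iteration. Their main result, Theorem~4.2, bounds the errors of this function, of its direction, and of the final product.

Most of their proof concerns the direction. It establishes consistency and then expands the first-order condition of the profiled empirical loss. This requires differentiating the fitted coefficients with respect to the direction, estimating two derivatives of the pursuit function, and finding the limits of a random score and a random Hessian. Seven lemmas and a bracketing maximal inequality support the argument.

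In this paper, we compare values of the empirical loss and never differentiate it in the direction. A difference of two quadratic losses is exactly a sum of two normal-equation residuals, tested against the difference of the two fits. We rescale that difference and append it to the sieve basis as one extra coordinate. The deviation bound that controls the sieve coefficients then controls the direction as well, through an inequality of the form
\[
c\|\hat a_k-a_k\|^2\le O_p(\eps)\,\|\hat a_k-a_k\|+O_p(\eps^2).
\]
No separate consistency proof is needed.

The left side comes from quadratic growth of the population loss. \citet{wang2025} assume a positive Hessian at one point and pass to nearby points by continuity, although the Hessian changes with the sieve dimension. If that passage is granted, growth follows from Taylor's formula and our proof has a single lemma. We include two deterministic lemmas so that it need not be granted.

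Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:dre} sets up the problem. Section~\ref{sec:pp} recalls the estimator and states the theorem. Appendix~\ref{sec:proof} contains the assumptions and the complete proof.

\section{Related Work}\label{sec:related}

\textbf{Projection Pursuit for DRE.} Products of ridge functions were used for density estimation by \citet{friedman1984}, and the squared loss for DRE by \citet{kanamori2009}. The estimator and the assumptions studied here are due to \citet{wang2025}, and theirs is the only earlier proof of the theorem that we know. The sequel \citep{wang2026} bounds the $L^2$ risk of a different estimator, which is additive and is refitted after each greedy step.

\medskip\noindent
\textbf{Sieve and Single-Index Estimation.} For a fixed direction, our argument is the usual analysis of series estimators \citep{newey1997}. In regression, \citet{hall1989} and \citet{wangyang2009} estimate the direction at the root-$n$ rate under other conditions. \citet{andresen2014} treats sieve profile estimators and, for a misspecified model, assumes curvature on a whole ball around the target.

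\medskip\noindent
\textbf{Techniques.} Deriving a rate from quadratic growth and a bound on increments is standard in M-estimation \citep[Section~3.2]{vdvw1996} and in optimization \citep[Section~4.4]{bonnans2000}. Bounding a profile criterion along a path of nuisance parameters appears in \citet{murphy2000}. Lemma~\ref{lem:interp} uses the dyadic decomposition from Bernstein's inverse theorems \citep{devore1993}. It also uses the fact, familiar from the Radon transform \citep{helgason1999}, that the moments of a projection are polynomials in the direction.

\section{Density Ratio Estimation}\label{sec:dre}

Let $p$ and $q$ be densities on $\cX\subset\R^d$, with ratio $r^*=p/q$. We observe i.i.d.\ samples of sizes $n_p$ and $n_q$ from them, and put $n=n_p\wedge n_q$. Write $P,Q$ for the two expectations and $P_n,Q_n$ for the two sample means, and let
\[
\|U\|_2^2:=P[U^2]+Q[U^2],\qquad \|U\|_n^2:=P_n[U^2]+Q_n[U^2].
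\]
The supremum norm is $\|\cdot\|_\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. Up to a constant, the squared error $Q[(r-r^*)^2]$ equals $Q[r^2]-2P[r]$, which can be estimated from the samples.

\section{Projection Pursuit DRE}\label{sec:pp}

\subsection{Projection Pursuit Approximation}

Directions range over a subset $\cA$ of the open upper unit hemisphere, and indices over $\cZ:=\{a^\top x:a\in\cA,\ x\in\cX\}$. Starting from $r_0\equiv1$, define for $k=1,\dots,K$
\begin{gather*}
H_k(f,a):=Q[r_{k-1}^2f(a^\top x)^2]-2P[r_{k-1}f(a^\top x)],\\
f_{a,k}:=\argmin_f H_k(f,a),\qquad a_k:=\argmin_{a\in\cA}H_k(f_{a,k},a),\qquad r_k(x):=r_{k-1}(x)f_{a_k,k}(a_k^\top x).
\end{gather*}

\subsection{Estimation Procedure}

Let $\Phi_k$ be a vector of $J_k$ basis functions on $\cZ$, let $\lambda>0$, and put $\hat r_0\equiv1$. Iteration $k$ minimizes
\[
\hL_k(a,\beta):=Q_n\big[\hat r_{k-1}^2\{\beta^\top\Phi_k(a^\top x)\}^2\big]-2P_n\big[\hat r_{k-1}\,\beta^\top\Phi_k(a^\top x)\big]+\lambda\|\beta\|^2 .
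\]
Let $\hat\beta_k(a)$ be the minimizer for fixed $a$, and let $\hat a_k$ minimize $\hL_k(a,\hat\beta_k(a))$ over $\cA$. The estimators are $\hat f_{a,k}:=\hat\beta_k(a)^\top\Phi_k$ and $\hat r_k(x):=\hat r_{k-1}(x)\hat f_{\hat a_k,k}(\hat a_k^\top x)$.

In the theorem, $s$ is the smoothness of $f_{a,k}$, $\zeta_0(J_k)$ bounds $\|\Phi_k\|$, and $\tilde\zeta_1(J_k)$ bounds the second-moment matrix of $\Phi_k'$ (see Appendix~\ref{sec:notation}). Put
\[
\delta_k:=J_k^{-s}+\sqrt{J_k/n},\qquad R_n:=\sum_{1\le\ell\le k\le K}\zeta_0(J_k)\,\delta_\ell .
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:support} to~\ref{as:hessian} hold. Fix $k\le K$, and let $\xi_{n,k-1}$ satisfy
\begin{equation}\label{eq:pilot}
\|\hat r_{k-1}-r_{k-1}\|_n^2=O_p(\xi_{n,k-1}),\qquad \zeta_0(J_k)\sqrt{\xi_{n,k-1}}\to0 .
\end{equation}
Then, with $\eps_k:=\delta_k+\sqrt{\xi_{n,k-1}}$,
\begin{align}
\sup_{a\in\cA}\sup_{z\in\cZ}|\hat f_{a,k}(z)-f_{a,k}(z)|&=O_p(\zeta_0(J_k)\,\eps_k),\label{eq:f}\\
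\|\hat a_k-a_k\|&=O_p(\eps_k).\label{eq:a}
\end{align}
If $R_n\to0$, then, with no need to assume \eqref{eq:pilot},
\begin{equation}\label{eq:r}
\sup_{x\in\cX}|\hat r_K(x)-r_K(x)|=O_p(R_n).
\end{equation}
In particular, these three errors obey the respective $O_p$ bounds of \citet[Theorem~4.2]{wang2025}:
\begin{gather}
J_k^{-s}\zeta_0(J_k)+\Big\{\sqrt{\xi_{n,k-1}}+\sqrt{J_k/n}\Big\}\zeta_0(J_k)^2,\label{eq:oldf}\\
\Big\{J_k^{-(s-1)}+\sqrt{\xi_{n,k-1}}+\sqrt{J_k/n}\Big\}\sqrt{\tilde\zeta_1(J_k)},\label{eq:olda}\\
\sum_{\ell=1}^K\Big\{J_\ell^{-(s-1)}+\sqrt{J_\ell/n}\Big\}\prod_{i=\ell}^K\Big\{\sqrt{\tilde\zeta_1(J_i)}\vee\zeta_0(J_i)^2\Big\}.\label{eq:oldr}
\end{gather}
\end{theorem}

\begin{remark}[Relation to the Printed Statement]
The printed theorem mentions only the $p$-sample in \eqref{eq:pilot} and states no smallness condition. Its proof (Appendix~F.4 there) applies the hypothesis to the $q$-sample too, and takes \eqref{eq:oldf} to be $o(1)$ at each iteration. We have made both requirements explicit and weakened the second. Since $\zeta_0(J_k)\to\infty$, the limit in \eqref{eq:pilot} holds whenever \eqref{eq:oldf} is bounded, and $R_n\to0$ whenever \eqref{eq:oldr} is bounded. For sieve dimensions of different orders, we claim nothing without these requirements.

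If $J_1,\dots,J_K$ have the same order, neither requirement is needed. Assumption~\ref{as:eigen} then gives $R_n\to0$, and the induction in Appendix~\ref{sec:outline} gives \eqref{eq:f} and \eqref{eq:a} with $\delta_k$ in place of $\eps_k$. The printed bounds follow for every choice of $\xi_{n,k-1}$.
\end{remark}

\begin{remark}[Size of the Improvement]
Take the orders typical of splines, $\zeta_0(J)\asymp\sqrt J$ and $\tilde\zeta_1(J)\asymp J^2$, and let $J_k\asymp n^{1/(2s+1)}$. Then \eqref{eq:oldr} has order $n^{-(s-1-K)/(2s+1)}$, which tends to zero only if $K<s-1$. In contrast, $R_n\asymp n^{-(s-1/2)/(2s+1)}$ for every fixed $K$.
\end{remark}

\section{Conclusion}

The rates for PP density ratio estimation follow from one deviation bound and the quadratic growth of the population loss. Passing the empirical $L^2$ error from one iteration to the next, rather than the uniform error, removes the product in \eqref{eq:oldr}. As in the original theorem, $d$ and $K$ are fixed and the target is $r_K$. We do not claim that the rates are optimal.

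\begin{thebibliography}{99}
\bibitem[Andresen(2014)]{andresen2014} Andresen, A. Finite sample analysis of profile M-estimation in the single index model. arXiv:1406.4052, 2014.
\bibitem[Bonnans and Shapiro(2000)]{bonnans2000} Bonnans, J.~F. and Shapiro, A. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} Boucheron, S., Lugosi, G., and Massart, P. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[DeVore and Lorentz(1993)]{devore1993} DeVore, R.~A. and Lorentz, G.~G. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Friedman et~al.(1984)]{friedman1984} Friedman, J.~H., Stuetzle, W., and Schroeder, A. Projection pursuit density estimation. \emph{J. Amer. Statist. Assoc.}, 79:599--608, 1984.
\bibitem[Hall(1989)]{hall1989} Hall, P. On projection pursuit regression. \emph{Ann. Statist.}, 17:573--588, 1989.
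\bibitem[Helgason(1999)]{helgason1999} Helgason, S. \emph{The Radon Transform}. Birkh\"auser, second edition, 1999.
\bibitem[Kanamori et~al.(2009)]{kanamori2009} Kanamori, T., Hido, S., and Sugiyama, M. A least-squares approach to direct importance estimation. \emph{J. Mach. Learn. Res.}, 10:1391--1445, 2009.
\bibitem[Murphy and van~der Vaart(2000)]{murphy2000} Murphy, S.~A. and van~der Vaart, A.~W. On profile likelihood. \emph{J. Amer. Statist. Assoc.}, 95:449--465, 2000.
\bibitem[Newey(1997)]{newey1997} Newey, W.~K. Convergence rates and asymptotic normality for series estimators. \emph{J. Econometrics}, 79:147--168, 1997.
\bibitem[Sugiyama et~al.(2012)]{sugiyama2012} Sugiyama, M., Suzuki, T., and Kanamori, T. \emph{Density Ratio Estimation in Machine Learning}. Cambridge University Press, 2012.
\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} van~der Vaart, A.~W. and Wellner, J.~A. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
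\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang and Yang(2009)]{wangyang2009} Wang, L. and Yang, L. Spline estimation of single-index models. \emph{Statist. Sinica}, 19:765--783, 2009.
\bibitem[Wang et~al.(2025)]{wang2025} Wang, M., Huang, W., Gong, M., and Zhang, Z. Projection pursuit density ratio estimation. In \emph{International Conference on Machine Learning}, 2025. arXiv:2506.00866.
\bibitem[Wang et~al.(2026)]{wang2026} Wang, M., Huang, W., and Zhang, Z. Augmented projection pursuit for debiased high-dimensional causal inference. arXiv:2612.36245, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\subsection{Notations and Assumptions}\label{sec:notation}

Fix $k$. We abbreviate $J=J_k$, $\Phi=\Phi_k$, $\zeta_j=\zeta_j(J_k)$, $\delta=\delta_k$, $\eps=\eps_k$, $\xi=\xi_{n,k-1}$, $f_a=f_{a,k}$, $\hat f_a=\hat f_{a,k}$, $\hat\beta_a=\hat\beta_k(a)$, $\hat a=\hat a_k$ and $\hL=\hL_k$. The weights are $w=r_{k-1}$ and $\hat w=\hat r_{k-1}$. Positive constants $c,C$ may change between lines but do not depend on $n$, $J$ or the direction. All statements are for large $n$.

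\medskip\noindent
\textbf{Notations for the loss.} For bounded functions $G,U$ on $\cX$, let
\[
H(G):=Q[w^2G^2]-2P[wG],\qquad M_G[U]:=Q[w^2GU]-P[wU],
\]
where $M_G$ acts on vectors coordinatewise. Define $\hat H$ and $\hat M_G$ likewise from $(\hat w,P_n,Q_n)$. The identity
\begin{equation}\label{eq:quad}
H(G+U)-H(G)=(M_G+M_{G+U})[U]=2M_G[U]+Q[w^2U^2]
\end{equation}
and its empirical version follow by expanding the square.

\medskip\noindent
\textbf{Notations for the fits.} Let $\Phi_a(x):=\Phi(a^\top x)$, $F_a(x):=f_a(a^\top x)$, and
\[
\Sigma_a:=Q[w^2\Phi_a\Phi_a^\top],\qquad \hat\Sigma_a:=Q_n[\hat w^2\Phi_a\Phi_a^\top]+\lambda I .
\]
Then $\hat\beta_a=\hat\Sigma_a^{-1}P_n[\hat w\Phi_a]$. The minimizer of $H(\beta^\top\Phi_a)$ is $\beta_a:=\Sigma_a^{-1}P[w\Phi_a]$, and we put $g_a:=\beta_a^\top\Phi$ and $G_a:=\beta_a^\top\Phi_a$. The profile losses are $h(a):=H(F_a)$ and $h_J(a):=H(G_a)$. Let $a^*$ minimize $h_J$ over $\cA$.

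\begin{assumption}\label{as:support}
The sets $\cX$ and $\cA$ are compact, and each $a_k$ is an interior point of $\cA$.
\end{assumption}

\begin{assumption}\label{as:smooth}
(a) For each integer $0\le j<s$ and each $a\in\cA$, some $\beta_{a,j}\in\R^J$ satisfies $\|f_a^{(j)}-\beta_{a,j}^\top\Phi^{(j)}\|_\infty\le CJ^{-(s-j)}$. (b) The function $f_a(z)$ has a continuous derivative in $a$, which is uniformly bounded. (c) We have $c\le f_a(z)\le C$.
\end{assumption}

\begin{assumption}\label{as:eigen}
For $E\in\{P,Q\}$ and $a\in\cA$: (a) the eigenvalues of $E[\Phi_a\Phi_a^\top]$ lie in $[c,C]$; (b) those of $E[\Phi'(a^\top x)\Phi'(a^\top x)^\top]$ are at most $\tilde\zeta_1$; (c) $\|\Phi^{(j)}(z)\|\le\zeta_m$ for $z\in\cZ$ and $0\le j\le m\le2$. (d) Further, $J\to\infty$, $\lambda=O(\sqrt{J/n_q})$, and
\[
(\zeta_0^2\vee\zeta_2)\big\{J^{-(s-1)}+\sqrt{J/n}\big\}\to0 .
\]
\end{assumption}

\begin{assumption}\label{as:hessian}
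For some $c_0>0$ independent of $J$, the Hessian of $h_J$ at $a^*$ is at least $2c_0I$.
\end{assumption}

These are Assumptions F.1 to F.4 of \citet{wang2025}, imposed for each $k$, without their bound on the second moments of $\Phi''$. We keep the conventions under which their proof operates: $a_k$ is the unique minimizer of $h$, and $\cZ$ is an interval on which $\Phi$ is twice continuously differentiable. Interiors and Hessians refer to the sphere. Assumption~\ref{as:smooth}(b) follows their Section~4.2. Their appendix displays the bound only at $a_k$, but their Taylor expansion in $a$ needs it near $a_k$, which is also the only place where we use it. If $d=1$, then $\cA$ is a point and all claims about directions are trivial.

\medskip\noindent
\textbf{First consequences.} Taking traces gives $cJ\le\zeta_0^2$. Hence $\zeta_0\to\infty$, and Assumption~\ref{as:eigen}(d) forces $s>2$ and $\zeta_0\delta\to0$. Since $c\le w\le C$, the eigenvalues of $\Sigma_a$ lie in $[c,C]$. The normal equations are
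\begin{equation}\label{eq:normal}
M_{F_a}[\varphi(a^\top x)]=0\quad\text{for all continuous }\varphi,\qquad M_{G_a}[\Phi_a]=0 .
\end{equation}
Thus $G_a$ is the orthogonal projection of $F_a$ onto the span of $\Phi_a$ in $L^2(w^2q)$. Let $\rho_a:=\beta_{a,0}^\top\Phi-f_a$ and $\theta_a:=\beta_a-\beta_{a,0}$. Then $\theta_a^\top\Phi_a$ is the projection of $-\rho_a(a^\top x)$. Projections do not increase norms, so
\begin{equation}\label{eq:dec}
g_a=f_a+\rho_a+\theta_a^\top\Phi,\qquad \|\rho_a\|_\infty+\|\theta_a\|\le CJ^{-s}.
\end{equation}
Together with \eqref{eq:quad} and \eqref{eq:normal}, this yields
\begin{equation}\label{eq:bdd}
\|g_a\|_\infty+\|\beta_a\|\le C,\qquad 0\le h_J-h\le CJ^{-2s}.
\end{equation}
Finally, $f_{a_k}$ is Lipschitz. Using Assumption~\ref{as:smooth}(b) near $a_k$ and (c) elsewhere, we get
\begin{equation}\label{eq:lip}
\|f_a-f_{a_k}\|_\infty+\|F_a-F_{a_k}\|_\infty\le C\|a-a_k\|\qquad(a\in\cA).
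\end{equation}

\subsection{Outline of the proof}\label{sec:outline}

We enlarge the basis by one function. Let
\[
\Delta_a:=\|a-a_k\|+J^{-s},\qquad U_a:=\frac{G_a-G_{a_k}}{\Delta_a},\qquad \Psi_a:=(\Phi_a^\top,U_a)^\top .
\]
By \eqref{eq:dec} and \eqref{eq:lip},
\begin{equation}\label{eq:U}
\|U_a\|_2\le C,\qquad \|U_a\|_\infty\le C\zeta_0,\qquad \|\beta_a-\beta_{a_k}\|\le C\|(g_a-g_{a_k})(a_k^\top x)\|_2\le C\Delta_a .
\end{equation}
So the new coordinate satisfies the same bounds as the old ones.

The proof rests on two facts, established in Section~\ref{sec:lemmas}. The first is a deviation bound (Lemma~\ref{lem:dev}): under \eqref{eq:pilot},
\begin{equation}\label{eq:dev}
\sup_{a,b\in\cA}\big\|(\hat M_{G_b}-M_{G_b})[\Psi_a]\big\|=O_p(\eps),
\end{equation}
and, with probability tending to one,
\begin{equation}\label{eq:gram}
\hat\Sigma_a\succeq cI\quad\text{and}\quad\|\gamma^\top\Psi_a\|_n\le C\|\gamma\|\qquad\text{for all }a\in\cA,\ \gamma\in\R^{J+1}.
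\end{equation}
The second is quadratic growth (Lemma~\ref{lem:growth}):
\begin{equation}\label{eq:growth}
h(a)-h(a_k)\ge c\|a-a_k\|^2\qquad(a\in\cA).
\end{equation}
From these, Sections~\ref{sec:f} and~\ref{sec:a} derive \eqref{eq:f}, \eqref{eq:a} and
\begin{equation}\label{eq:beta}
\sup_{a\in\cA}\|\hat\beta_a-\beta_a\|=O_p(\eps).
\end{equation}

\noindent
\textbf{Proof of \eqref{eq:r}.} We show by induction that \eqref{eq:pilot} holds with $\sqrt{\xi_{n,k-1}}=\sum_{\ell<k}\delta_\ell$, so that $\eps_k=\sum_{\ell\le k}\delta_\ell$. Its second part follows from $R_n\to0$, and its first part is trivial for $k=1$. Assume it at step $k$ and let $\hat F(x):=\hat f_{\hat a}(\hat a^\top x)$. By \eqref{eq:dec},
\[
\hat F-F_{a_k}=(\hat\beta_{\hat a}-\beta_{\hat a}+\theta_{\hat a})^\top\Phi_{\hat a}+\rho_{\hat a}(\hat a^\top x)+(F_{\hat a}-F_{a_k}).
\]
Hence \eqref{eq:a}, \eqref{eq:lip}, \eqref{eq:gram} and \eqref{eq:beta} give $\|\hat F-F_{a_k}\|_n=O_p(\eps_k)$ and $\|\hat F-F_{a_k}\|_\infty=O_p(\zeta_0\eps_k)$. In particular, $\|\hat F\|_\infty=O_p(1)$. Now
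\[
\hat r_k-r_k=(\hat r_{k-1}-r_{k-1})\hat F+r_{k-1}(\hat F-F_{a_k}).
\]
In the norm $\|\cdot\|_n$ this is $O_p(\eps_k)$, which closes the induction. In the supremum norm it gives
\[
\|\hat r_k-r_k\|_\infty\le O_p(1)\,\|\hat r_{k-1}-r_{k-1}\|_\infty+O_p(\zeta_0(J_k)\eps_k).
\]
Since $\sum_k\zeta_0(J_k)\eps_k=R_n$, we obtain \eqref{eq:r}. Every $\zeta_0(J_i)$ tends to infinity, so $R_n$ is of smaller order than \eqref{eq:oldr}.\qed

\subsection{Proof of \eqref{eq:f}}\label{sec:f}

By the formula for $\hat\beta_a$,
\[
S_a:=\hat\Sigma_a(\beta_a-\hat\beta_a)=\hat M_{G_a}[\Phi_a]+\lambda\beta_a .
\]
Since $M_{G_a}[\Phi_a]=0$ and $\lambda=O(\delta)$, the first $J$ coordinates of \eqref{eq:dev} give $\sup_a\|S_a\|=O_p(\eps)$. With \eqref{eq:gram}, this proves \eqref{eq:beta}. By \eqref{eq:dec},
\[
\|\hat f_a-f_a\|_\infty\le\zeta_0\|\hat\beta_a-\beta_a+\theta_a\|+\|\rho_a\|_\infty=O_p(\zeta_0\eps)
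\]
uniformly in $a$. This is \eqref{eq:f}, and $\zeta_0\eps$ is at most \eqref{eq:oldf} because $\zeta_0\ge1$.\qed

\subsection{Proof of \eqref{eq:a}}\label{sec:a}

Completing the square gives $\hL(a,\beta_a)-\hL(a,\hat\beta_a)=S_a^\top\hat\Sigma_a^{-1}S_a=O_p(\eps^2)$, uniformly in $a$. As $(\hat a,\hat\beta_{\hat a})$ minimizes $\hL$, it follows that
\[
\hL(\hat a,\beta_{\hat a})-\hL(a_k,\beta_{a_k})\le O_p(\eps^2).
\]
On the other hand, \eqref{eq:quad}, \eqref{eq:U} and the last coordinate of \eqref{eq:dev} give, uniformly in $a$,
\begin{align*}
\hL(a,\beta_a)-\hL(a_k,\beta_{a_k})
&=\Delta_a\,(\hat M_{G_a}+\hat M_{G_{a_k}})[U_a]+\lambda\big(\|\beta_a\|^2-\|\beta_{a_k}\|^2\big)\\
&=h_J(a)-h_J(a_k)+O_p(\eps)\Delta_a .
\end{align*}
Take $a=\hat a$ and use \eqref{eq:bdd}, \eqref{eq:growth} and $J^{-s}\le\eps$. The result is
\[
c\|\hat a-a_k\|^2\le O_p(\eps)\,\|\hat a-a_k\|+O_p(\eps^2),
\]
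which proves \eqref{eq:a}.

To deduce the bound \eqref{eq:olda}, it remains to check that $\tilde\zeta_1\ge c$ when $d\ge2$. Fix $b\ne a_k$ joined to $a_k$ by a great-circle arc in $\cA$, and let $U:=g_{a_k}(b^\top x)-G_{a_k}$. Integrating along the arc gives $\|U\|_2\le C\tilde\zeta_1^{1/2}$. By \eqref{eq:quad} and \eqref{eq:bdd},
\[
0<h(b)-h(a_k)\le H(G_{a_k}+U)-H(G_{a_k})+CJ^{-2s}\le C\tilde\zeta_1^{1/2}+o(1).
\]
The number $h(b)-h(a_k)$ does not depend on $J$, so $\tilde\zeta_1\ge c$.\qed

\subsection{Technical Lemmas}\label{sec:lemmas}

The first lemma uses two standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[Section~2.8]{boucheron2013}. If $|Y|\le B$ and $E[Y^2]\le\sigma^2$, the mean of $m$ independent copies of $Y$ is within $\sigma\sqrt{2t/m}+2Bt/m$ of $E[Y]$ with probability at least $1-2e^{-t}$.
\item \emph{Nets} \citep[Sections~4.2 and~4.4]{vershynin2018}. There is a set $\mathcal N$ of at most $9^m$ unit vectors in $\R^m$ such that $\|v\|\le2\max_{\gamma\in\mathcal N}|\gamma^\top v|$ for every vector $v$, and $\|A\|\le2\max_{\gamma\in\mathcal N}|\gamma^\top A\gamma|$ for every symmetric matrix $A$.
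\end{itemize}

\begin{lemma}\label{lem:dev}
Under Assumptions~\ref{as:support} to~\ref{as:eigen} and \eqref{eq:pilot}, the bounds \eqref{eq:dev} and \eqref{eq:gram} hold.
\end{lemma}

\begin{proof}
Let $(E,E_n)$ be $(P,P_n)$ or $(Q,Q_n)$, and let $V$ be one of the nonrandom functions $\Psi_a$, $w\Psi_a$, $w^2G_b\Psi_a$. For a unit vector $\gamma$, the variable $Y=\gamma^\top V$ satisfies $E[Y^2]\le C$ and $|Y|\le C\zeta_0$, by \eqref{eq:bdd} and \eqref{eq:U}. Apply Bernstein's inequality to $Y$ and $Y^2$ with $t=3J$. Since $\zeta_0\sqrt{J/n}\to0$, with probability at least $1-4e^{-3J}$,
\[
|(E_n-E)[Y]|\le C\sqrt{J/n},\qquad |(E_n-E)[Y^2]|\le C\zeta_0\sqrt{J/n}.
\]

The dependence on $(a,b)$ needs only a crude bound. We have $\|\Phi\|,\|\Phi'\|\le\zeta_2\le J^s$, $\|\Sigma_a^{-1}\|\le C$ and $\Delta_a\ge J^{-s}$. Hence $\Phi_a$, $\Sigma_a^{-1}$, $\beta_a$ and $1/\Delta_a$ are $J^C$-Lipschitz in $a$. So $V$ and $VV^\top$ are $J^C$-Lipschitz in $(a,b)$, uniformly in $x$, and a net of $J^{O(1)}$ points in $\cA^2$ approximates both to within $J^{-s}$. Take a union bound over this net and over $\gamma\in\mathcal N\subset\R^{J+1}$. Outside an event of probability at most $J^{O(1)}9^{J+1}e^{-3J}\to0$, we have for all $a,b$
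\[
\|(E_n-E)[V]\|\le C\delta,\qquad \|(E_n-E)[VV^\top]\|\le C\zeta_0\delta=o(1).
\]
This proves \eqref{eq:dev} and \eqref{eq:gram} with $w$ in place of $\hat w$.

Now put $e:=\hat w-w$ and $U:=\gamma^\top\Psi_a$ with $\|\gamma\|=1$. On the same event, $\|U\|_n\le C$ and $\|U\|_\infty\le C\zeta_0$. Replacing $w$ by $\hat w$ changes $\hat M_{G_b}[U]$ by at most
\[
|Q_n[(2we+e^2)G_bU]|+|P_n[eU]|\le C\big(\|e\|_n+\zeta_0\|e\|_n^2\big)=O_p(\sqrt\xi),
\]
by the Cauchy--Schwarz inequality and \eqref{eq:pilot}. Moreover,
\[
Q_n[\hat w^2U^2]\ge\tfrac12Q_n[w^2U^2]-C\zeta_0^2\|e\|_n^2=\tfrac12Q_n[w^2U^2]-o_p(1).
\]
Both bounds are uniform in $a$, $b$ and $\gamma$, and neither requires $\hat w$ to be independent of the samples. The first gives \eqref{eq:dev}. The second, for $\gamma$ with last coordinate zero, gives $\hat\Sigma_a\succeq cI$.
\end{proof}

Only the deterministic inequality \eqref{eq:growth} remains. If the Hessian bound held on a fixed neighborhood of $a_k$, Taylor's formula for $h_J$ and the limit $J\to\infty$ would give it. To derive it from Assumption~\ref{as:hessian} as stated, we use three classical inequalities \citep[Chapters~2, 4 and~7]{devore1993}. Here $\varphi\in C^2(\cZ)$, $\|\varphi\|_{C^2}:=\max_{j\le2}\|\varphi^{(j)}\|_\infty$ and $N\ge1$.
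\begin{itemize}
\item \emph{Landau:} $\|\varphi'\|_\infty\le C(\|\varphi\|_\infty\|\varphi\|_{C^2})^{1/2}$.
\item \emph{Bernstein:} a polynomial $\kappa$ of degree at most $N$ satisfies $|\kappa'(0)|\le(N/\sigma_0)\max_{[-\sigma_0,\sigma_0]}|\kappa|$ for every $\sigma_0>0$.
\item \emph{Jackson:} some polynomial of degree at most $N$ is uniformly within $CN^{-2}\|\varphi\|_{C^2}$ of $\varphi$.
\end{itemize}
For a direction $a$ and a unit vector $v\perp a$, write $a(t):=a\cos t+v\sin t$, $z:=a^\top x$, $y:=v^\top x$, and
\[
D\varphi:=\frac{d^2}{dt^2}\varphi(a(t)^\top x)\Big|_{t=0}=\varphi''(z)y^2-\varphi'(z)z .
\]

\begin{lemma}\label{lem:interp}
Under Assumptions~\ref{as:support} to~\ref{as:eigen}, the map $a\mapsto f_a\in C^2(\cZ)$ is bounded, and it is continuous at $a_k$. For $a$ near $a_k$ and all $\varphi\in C^2(\cZ)$,
\[
|M_{F_a}[D\varphi]|\le C\big(\|\varphi\|_\infty\|\varphi\|_{C^2}\big)^{1/2}.
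\]
\end{lemma}

\begin{proof}
Integrate Assumption~\ref{as:smooth}(a) with $j=2$ twice. Each $f_a$ is then within $CJ^{2-s}=o(1)$, in $C^2$, of the finite-dimensional span of $1$, $z$ and $\Phi$. The approximants are uniformly bounded, so $\{f_a\}$ is totally bounded in $C^2$. On such a set, uniform convergence implies convergence in $C^2$. The first claim follows from \eqref{eq:lip}.

With Assumption~\ref{as:smooth}(b), this shows that $a\mapsto F_a$ is Lipschitz near $a_k$ in the supremum norm. Let $T(t):=M_{F_a}[\varphi(a(t)^\top x)]$, so that $T''(0)=M_{F_a}[D\varphi]$. By \eqref{eq:normal} at $a(t)$, for some fixed small $t_0>0$,
\[
|T(t)|=\big|Q[w^2(F_a-F_{a(t)})\varphi(a(t)^\top x)]\big|\le C|t|\,\|\varphi\|_\infty\qquad(|t|\le t_0).
\]
Suppose that $\varphi$ is a polynomial of degree at most $N$. Then $T(t)+T(-t)$ is a polynomial of degree at most $N$ in $\cos t=1-2\sigma^2$, where $\sigma=\sin(t/2)$. It vanishes at $\sigma=0$, so it equals $\sigma\kappa(\sigma)$ with $\deg\kappa<2N$. We have $\kappa'(0)=4T''(0)$, and $|\kappa|\le C\|\varphi\|_\infty$ for $|\sigma|\le\sin(t_0/2)$. Bernstein's polynomial inequality gives
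\[
|M_{F_a}[D\varphi]|\le CN\|\varphi\|_\infty .
\]
For a nonzero polynomial $\varphi$ of any degree, let $\pi_i$ be its best uniform approximation of degree at most $2^iN$. Then $\|\pi_0\|_\infty\le2\|\varphi\|_\infty$, and $\|\pi_{i+1}-\pi_i\|_\infty\le C(2^iN)^{-2}\|\varphi\|_{C^2}$ by Jackson's inequality. Applying the last display to each term of the finite sum $\varphi=\pi_0+\sum_i(\pi_{i+1}-\pi_i)$ yields
\[
|M_{F_a}[D\varphi]|\le C\big(N\|\varphi\|_\infty+\|\varphi\|_{C^2}/N\big).
\]
Choose $N=\lceil(\|\varphi\|_{C^2}/\|\varphi\|_\infty)^{1/2}\rceil$. The resulting bound extends to $C^2(\cZ)$, in which polynomials are dense.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{as:support} to~\ref{as:hessian}, the inequality \eqref{eq:growth} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:bdd}, $h$ is the uniform limit of the continuous functions $h_J$. Its minimizer is unique and $\cA$ is compact. Hence $a^*\to a_k$, and it suffices to prove \eqref{eq:growth} at points $b=a_k\cos\tau+v\sin\tau$, where $v\perp a_k$ is a unit vector and $\tau>0$ is small.

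For general $(a,v)$ and $\varphi,\psi\in C^2(\cZ)$, consider the path $\Gamma_t:=(\varphi+t\psi)(a(t)^\top x)$. Its first two derivatives at $t=0$ are $\dot\Gamma=\psi(z)+\varphi'(z)y$ and $\ddot\Gamma=2\psi'(z)y+D\varphi$. Define
\[
\Lambda(a,v,\varphi,\psi):=\frac12\frac{d^2}{dt^2}H(\Gamma_t)\Big|_{t=0}=Q[w^2\dot\Gamma^2]+M_{\Gamma_0}[\ddot\Gamma].
\]
Put $u:=(f_b-f_{a_k})/\tau$. The path given by $(a_k,v,f_{a_k},u)$ runs from $\Gamma_0=F_{a_k}$ to $\Gamma_\tau=F_b$. We first bound its $\Lambda$ from below and then expand $H$ along it.

\smallskip\noindent
\textbf{The limit $J\to\infty$, with $b$ fixed.} Let $u^*:=(g_b-g_{a_k})/\tau$, and choose unit vectors $v^*\perp a^*$ with $v^*\to v$. The path given by $(a^*,v^*,g_{a^*},u^*)$ stays in the sieve. Along it, $H(\Gamma_t)\ge h_J(a^*(t))$, with equality at $t=0$. Assumption~\ref{as:hessian} therefore gives $\Lambda(a^*,v^*,g_{a^*},u^*)\ge c_0$.

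Let $\eta:=\zeta_2J^{-s}$, which tends to zero. By \eqref{eq:dec}, \eqref{eq:bdd} and Lemma~\ref{lem:interp}, uniformly in $a$,
\[
\|g_a\|_{C^2}\le C\zeta_2,\qquad \|\theta_a^\top\Phi\|_{C^2}\le C\eta,\qquad \|\rho_a\|_\infty\|\rho_a\|_{C^2}\le C\eta .
\]
By Landau's inequality, $g_{a^*}-f_{a^*}\to0$ and $u^*\to u$ in $C^1$. Second derivatives enter $\Lambda$ only through $M_{\Gamma_0}[D\varphi]$. For that term, at $(a,v)=(a^*,v^*)$, Lemma~\ref{lem:interp} gives
\[
M_{G_a}[Dg_a]-M_{F_a}[Df_a]=Q[w^2(G_a-F_a)Dg_a]+M_{F_a}[D(\theta_a^\top\Phi)]+M_{F_a}[D\rho_a]=O(\eta+\sqrt\eta).
\]
Thus $\Lambda(a^*,v^*,f_{a^*},u)\ge c_0-o(1)$. Since $f_{a^*}\to f_{a_k}$ in $C^2$, we conclude that $\Lambda(a_k,v,f_{a_k},u)\ge c_0$.

\smallskip\noindent
\textbf{The limit $\tau\to0$.} Return to the path from $F_{a_k}$ to $F_b$. By \eqref{eq:lip} and Lemma~\ref{lem:interp}, $\|u\|_\infty\le C$ and $\|\tau u\|_{C^2}\to0$. Expand $f_{a_k}(b^\top x)$ to second order and $(\tau u)(b^\top x)$ to first order in the angle. Uniformly in $x$ and $v$,
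\[
F_b-F_{a_k}=\tau\dot\Gamma+\tfrac12\tau^2\ddot\Gamma+o(\tau^2),\qquad \dot\Gamma=O(1),\qquad \tau\ddot\Gamma=o(1).
\]
Also $M_{F_{a_k}}[\dot\Gamma]=0$, because $H(\Gamma_t)\ge h(a_k(t))\ge H(\Gamma_0)$ for small $|t|$. By \eqref{eq:quad},
\[
h(b)-h(a_k)=\tau^2\Lambda(a_k,v,f_{a_k},u)+o(\tau^2)\ge\{c_0-o(1)\}\tau^2 .
\]
Since $\|b-a_k\|\le\tau$, the lemma follows.
\end{proof}

\end{document}
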